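# How Many Gaussians Does the Noise Need? Exact Rates of Mixture Approximation for Non-Gaussian State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian sum filters and auxiliary mixture samplers replace a non-Gaussian noise density by a mixture of $m$ normal densities. We find the exact exponential rate of the best such approximation, with all weights, means and variances free, for two families of scalar noise. For every log-gamma density, including the $\log\chi^2_1$ and Gumbel densities, the smallest relative entropy is $\exp\{-(\gamma+o(1))m/\log m\}$, where $\gamma=2\pi\max_{0<x<\pi/2}x\cos x\approx3.525$. For normal scale mixtures with finite variance and regular mixing tails we give an explicit formula, which covers the Laplace density and Student's $t$ with more than two degrees of freedom. These results yield sharp thresholds for the stochastic volatility model with $T$ observations. The joint law of states and data can be reproduced in total variation with $(1+o(1))\gamma^{-1}\log T\log\log T$ components, and with no smaller fixed fraction of that number. For the law of the data alone the threshold is half as large.

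**Keywords:** Gaussian mixture approximation, non-Gaussian state space models, stochastic volatility, heat equation

**JEL codes:** C11, C32, C63

## 1 Introduction

Sorenson and Alspach (1971) observed that a linear model with Gaussian mixture noise can be filtered by a bank of Kalman filters. Replacing a non-Gaussian noise density by a finite mixture has since become a standard device. Kim, Shephard and Chib (1998) approximate the $\log\chi_1^2$ noise of the stochastic volatility model with seven components, and Omori et al. (2007) use ten. Frühwirth-Schnatter et al. (2009) approximate log-gamma densities in models for discrete data. All these mixtures are found numerically.

Zhang (2020) builds a general filter and a likelihood estimator on this device. He chooses the mixture by minimizing relative entropy, and suggests the Hellinger and total variation distances as alternatives. His examples use eleven components for Student's $t_3$ and nine for $\log\chi^2_1$. His stability and consistency statements require $m\to\infty$, and he quotes an approximation error $O(\log m/m)$, with a geometric rate in a footnote. This leaves the basic question open: how accurate can $m$ components be, and how many does a sample of size $T$ require?

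Existing theory does not answer it. Li and Barron (1999) and Genovese and Wasserman (2000) give polynomial upper bounds, and Nguyen (2026) studies when the relative entropy can tend to zero. Ghosal and van der Vaart (2001) obtain much faster upper bounds by matching moments. Ma, Wu and Yang (2024) find the worst-case number of components, up to constant factors, for several classes of location mixtures. Their lower bounds use a common fixed variance, whereas the mixtures used in practice have very unequal variances.

Root-exponential rates are classical for rational functions (Newman, 1964), centred Gaussian bases (Kutzelnigg, 1994) and exponential sums (Braess and Hackbusch, 2005). The preprint arXiv:2612.31705 gives a sharp rate for approximating algebraic tails by exponential sums. To our knowledge, not even the order of the optimal error was known for the $\log\chi^2_1$ density.

In this paper we determine the order and the leading constant in two cases.

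In Case 1 the noise is log-gamma. This density is not itself a normal mixture. We construct a positive mixture that is extremely close to it and whose components lie near a parabola in the plane of means and variances. The optimal error turns out to be just slower than geometric. We obtain its constant for each of the three criteria above.

In Case 2 the noise is a normal scale mixture with regular mixing tails. Here the optimal error for the Student and Laplace densities is root-exponential, and free means bring no gain to first order.

Both lower bounds come from running the mixture backward under the heat equation. Each component then becomes a point source, which can create at most one dip in the error. In Case 1 the light tail of the noise forces the flow of every accurate mixture to be small along a parabola. This supplies the boundary condition that gives the exact constant.

Several ingredients are borrowed. Counting zeros by heat flow goes back to Sturm, and Kalai, Moitra and Valiant (2010) apply it to Gaussian sums with unequal variances. Turning a zero count into a lower bound is the alternation argument of de la Vallée Poussin. Joining two solutions along the curve where they agree is the method of images (Lerche, 1986). The quadrature uses rational interpolation as in Walsh (1935).

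Sections 2 and 3 construct the approximations, and Section 4 shows that they are optimal. Section 5 treats filtering and estimation, Section 6 treats stochastic volatility, and Section 7 concludes. Proofs are in the Appendix.

## 2 Models with log-gamma noise

### 2.1 Examples

**Example 1 (Stochastic volatility).** If $y_t=e^{X_t/2}e_t$ with $e_t$ standard normal, then $\log y_t^2=X_t+\varepsilon_t$ with $\varepsilon_t\sim\log\chi_1^2$.

**Example 2 (Discrete data).** Latent utilities in a logit model have Gumbel errors. The logarithms of latent arrival times in a Poisson model have log-gamma errors.

### 2.2 The Model

We consider

$$X_{t+1}=\mathbf F(X_t;\theta)+u_t,\qquad Z_t=\mathbf H(X_t;\theta)+\varepsilon_t. \tag{1}$$

The noises $\varepsilon_t$ are scalar, i.i.d. with a known density $f$, and independent of the state process.

Let $\phi_v$ be the $\mathcal N(0,v)$ density. Let $\mathcal G_m$ be the set of densities

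$$g(x)=\sum_{i=1}^m w_i\phi_{v_i}(x-\mu_i),\qquad w_i\ge0,\quad \sum_i w_i=1,\quad v_i>0 .$$

The criteria are $\mathcal H(f|g)=\int f\log(f/g)$, $d_H^2=\int(\sqrt f-\sqrt g)^2$ and $d_{TV}=\frac12\|f-g\|_1$. They satisfy

$$d_H^2\le\mathcal H,\qquad d_H^2\le\|f-g\|_1\le 2d_H. \tag{2}$$

We also apply $d_H$ and $d_{TV}$ to nonnegative integrable functions. Neither increases under convolution with a density, and rescaling an approximant to unit mass at most doubles either one.

**Definition 1 (Complexity).** For a criterion $D$, $N_D(f,L)$ is the least $m$ such that $D(f,g)\le e^{-L}$ for some $g\in\mathcal G_m$.

Asymptotic statements refer to $L\to\infty$ with $f$ fixed. We write $A\preceq B$ for $A\le e^{o(L)}B$. The following is a version of a familiar comparison (Wong and Shen, 1995).

**Lemma 1.** *Suppose $\int x^2f<\infty$ and $\int f^{1+\delta}<\infty$ for some $\delta>0$. If $L\ge1$ and $g$ is a density with $d_H^2(f,g)\le e^{-L}$, then $g'=(1-e^{-L})g+e^{-L}\phi_{e^L}$ satisfies $\mathcal H(f|g')\le C_fLe^{-L}$.*

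Complexity is invariant under affine changes of variable. Both examples therefore reduce to

$$f_\alpha(x)=\exp(-\alpha x-e^{-x})/\Gamma(\alpha),\qquad\alpha>0 .$$

The $\log\chi^2_1$ density corresponds to $\alpha=1/2$. For Section 6 we also treat $f_\alpha*\phi_\sigma$, where $\sigma=0$ means no convolution. Put $c_0=1$, and $c_\sigma=1/2$ for $\sigma>0$.

### 2.3 Approximation approach

Two lemmas reduce a continuous mixture to a finite one.

**Lemma 2.** *Given $\psi>0$ and $\eta\in(0,1)$, there are constants $A,C$ with the following property. Let $\nu$ be a finite positive measure on a compact interval $I$ of length $\Lambda\ge A^2$, and let $n\ge A\Lambda$ be an integer. There is a positive measure $\nu'$ on $I$, with the same mass and at most $n$ atoms, such that*

$$\Big|\int K\,d(\nu-\nu')\Big|\le\nu(I)\exp\{C\Lambda-2\pi\psi(1-\eta)n/\Lambda\}\sup_{\mathcal R}|K|$$

*for every $K$ holomorphic near $\mathcal R=\{t:|\operatorname{Im}t|\le\psi,\ \operatorname{dist}(\operatorname{Re}t,I)\le A\}$.*

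**Lemma 3.** *Suppose a normal mixture density has all means in $[-R,R]$ and all variances in $[\tau,R^2/L]$, where $\tau>0$. Then it is within $C(1+R/\sqrt\tau)e^{-4L}$ in $L^1$ of a mixture with at most $1+8R\sqrt{L/\tau}$ components, taken from the support of its mixing measure.*

To obtain a continuous mixture we use the backward heat equation

$$U_v+\tfrac12U_{xx}=0. \tag{3}$$

With $\lambda=L/\log L$, two solutions are

$$u(x,v)=\sum_{k\ge0}\frac{(-\lambda)^k}{k!}e^{-kx-k^2v/2},\qquad B(x,v)=e^{-L}v^{-1/2}e^{x^2/(2v)} .$$

Note that $e^{-\alpha x}u(x,0)$ is proportional to a translate of $f_\alpha$.

**Lemma 4.** *If $\operatorname{Re}v\ge0$ and $\lambda|v|e^{-\operatorname{Re}x}<1/e$, then $u(x,v)\ne0$, and both $|u_x/u|$ and $|\log u|$ are at most $e\lambda e^{-\operatorname{Re}x}$. If $x$ and $v$ are also real, then $u_x>0$ and $0<u\le\exp(-\lambda e^{-x-v/2})$.*

Set $p=1/2$ for $D=d_H^2$ and $p=1$ for $D=d_{TV}$, and define

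$$\kappa_p=\min_{0<\vartheta<\pi/2}\frac{2p-1+\sec\vartheta}{\vartheta}. \tag{4}$$

**Proposition 1.** *Let $D\in\{d_H^2,d_{TV}\}$, $\alpha>0$, $\sigma\ge0$ and $0<\eta<1/4$. For all large $L$ there is $g\in\mathcal G_m$ with*

$$D(f_\alpha*\phi_\sigma,\,g*\phi_\sigma)\le e^{-(1-2\eta)L},\qquad m\le(1+2\eta)\frac{c_\sigma\kappa_p}{2\pi}L\log L .$$

### 2.4 Algorithm

The proof follows the construction below. Its parameters are specified in Appendix A.2.1.

**Algorithm 1: Mixture for log-gamma noise**

- Step 1: Solve $B(x,v)=u(x,v)$ for the curve $v=V(x)\approx x^2/(2L)$.
- Step 2: Put the measure $\frac12(B_x-u_x)\,dV$ on the curve. Add a short segment of components with a common small variance at its lower end.
- Step 3: Discretize the main part of the curve by Lemma 2, in the variable $\log x$.
- Step 4: Multiply the resulting function of $s$ by $e^{-\alpha s}$. This maps each normal density to a multiple of a normal density.
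- Step 5: Discretize the remaining part by Lemma 3 and normalize.

## 3 Models with scale mixture noise

### 3.1 Examples

**Example 3 (Fat tails).** Student's $t_k$ is centred normal with random variance $k/\chi^2_k$.

**Example 4 (Laplace noise).** The Laplace law is centred normal with an exponentially distributed variance.

### 3.2 The Model

We keep model (1) and impose the following condition on the noise.

**Assumption 1.** *$f=\int\phi_{e^t}\,w(t)\,dt$ for a probability density $w$ such that*

$$\lim_{t\to+\infty}\frac{-\log w(t)}{t}=a\in(1,\infty],\qquad \lim_{t\to-\infty}\frac{-\log w(t)}{|t|}=b\in(0,\infty].$$

The exponent $a$ describes the tails of $f$, and $b$ describes its behaviour at zero. Put $b'=2b-\min(b,1/2)$ and, with $1/\infty=0$,

$$\Xi=\frac1{4\pi^2}\Big(\frac1a+\frac1{b'}\Big).$$

For $t_k$ with $k>2$ we have $(a,b)=(k/2,\infty)$. For the Laplace density we have $(a,b)=(\infty,1)$.

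### 3.3 Approximation approach

We cut the range of the log variance into blocks and apply Lemma 2 to each block, using fewer atoms where the block matters less.

**Proposition 2.** *Under Assumption 1, $N_{d_H^2}(f,L)\le(\Xi+o(1))L^2$, and centred components suffice.*

## 4 Optimality

### 4.1 Log-gamma noise

**Definition 2 (Dips).** A function $U$ has $k$ dips on an interval if the interval contains points $x_1<y_1<x_2<\dots<y_{k-1}<x_k$ with all $U(x_j)<0$ and all $U(y_j)>0$.

The backward flow of $g\in\mathcal G_m$ is

$$G(x,v)=\sum_{i:\,v_i>v}w_i\phi_{v_i-v}(x-\mu_i).$$

It solves (3) except at the poles $(\mu_i,v_i)$, and $G(\cdot,0)=g$.

**Lemma 5.** *Let $g\in\mathcal G_m$.*

*(a) Let $P$ be a smooth solution of (3) on $\{0\le v\le v_*,\ l(v)\le x\le r(v)\}$, where $l<r$ are continuous and piecewise smooth. Suppose the two sides and the top $v=v_*$ contain no pole, and $P>G$ on them. Then $P(\cdot,0)-g$ has at most $m$ dips on $[l(0),r(0)]$.*

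*(b) Let $P$ be a mixture of centred normal densities with a finite positive mixing measure. Then $P(x)-\frac12[g(x)+g(-x)]$ has at most $m$ dips on $(0,\infty)$.*

To use part (a) we need a solution that oscillates quickly at $v=0$ and grows as little as possible below a parabola.

**Lemma 6.** *For $z>0$ and $v\ge0$ the function*

$$\Omega_\omega(z,v)=\operatorname{Re}\frac1{\Gamma(1+i\omega)}\int_0^\infty\xi^{i\omega}e^{-\xi z-\xi^2v/2}\,d\xi$$

*solves (3), and $\Omega_\omega(z,0)=z^{-1}\cos(\omega\log z)$. If $\kappa,\ell>0$, $\omega=\kappa\ell\ge1$, $z\ge1$ and $v\le z^2/(2\ell)$, then*

$$|\Omega_\omega(z,v)|\le(2\omega+2)\exp\Big\{\frac\ell2\sup_{0<\vartheta<\pi/2}(\kappa\vartheta+1-\sec\vartheta)\Big\}.$$

We can now state the main result.

**Theorem 1.** *For every $\alpha>0$ and $\sigma\ge0$,*

$$N_D(f_\alpha*\phi_\sigma,L)=(1+o(1))\frac{c_\sigma}{\gamma_D}L\log L .$$

*For $D=\mathcal H$ and $D=d_H^2$, the constant is*

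$$\gamma_D=\gamma:=2\pi\max_{0<\vartheta<\pi/2}\vartheta\cos\vartheta\approx3.525 .$$

*For $D=d_{TV}$ it is $2\pi\max_{0<\vartheta<\pi/2}\vartheta\cos\vartheta/(1+\cos\vartheta)\approx2.204$.*

The constant does not depend on $\alpha$. Any fixed amount of Gaussian smoothing halves the complexity. The reason is that each logarithmic unit of distance from the light tail costs $L/\gamma_D$ components. The relevant distances run from about $1$ to $L$ without smoothing, and from $\sqrt L$ to $L$ with it.

### 4.2 Scale mixture noise

**Theorem 2.** *Under Assumption 1, $N_D(f,L)=(\Xi+o(1))L^2$ for $D=\mathcal H$ and $D=d_H^2$.*

Table 1 restates the two theorems in terms of $m$. None of these rates is geometric.

**Table 1: Smallest relative entropy with $m$ components**

| Noise | $-\log\inf_{g\in\mathcal G_m}\mathcal H$ is asymptotic to |
|---|---|
| Log-gamma, $\log\chi_1^2$, Gumbel | $\gamma m/\log m$ |
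| The same plus an independent normal | $2\gamma m/\log m$ |
| Student's $t_k$, $k>2$ | $\pi\sqrt{2km}$ |
| Laplace | $\pi\sqrt{6m}$ |

## 5 Filtering and parameter estimation

Let $Q^f_\theta$ be the law of $(X_t,Z_t)_{t=1}^T$ in model (1), and let $Q_\theta^g$ be the law when $g$ replaces $f$. Define

$$m^*_T=\begin{cases}\gamma^{-1}\log T\log\log T&\text{if }f\text{ is log-gamma},\\ \Xi\log^2T&\text{if }f\text{ satisfies Assumption 1 with }\Xi>0.\end{cases}$$

**Theorem 3.** *In either case, fix $\eta\in(0,1)$ and let $T\to\infty$.*

*(i) If $m_T\ge(1+\eta)m_T^*$, there are $g_T\in\mathcal G_{m_T}$ with $\sup_\theta\mathcal H(Q^f_\theta|Q^{g_T}_\theta)\to0$.*

*(ii) If $m_T\le(1-\eta)m_T^*$, then $\inf_\theta\inf_{g\in\mathcal G_{m_T}}d_{TV}(Q^f_\theta,Q^g_\theta)\to1$.*

The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. So in case (i) the Bayes filter of the mixture model approaches the true filter in expected total variation, uniformly over $t\le T$. The same holds for the smoothing distribution of the whole path. It also holds for the joint posterior of $\theta$ and the path, on average under any proper prior.

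For a linear model with Gaussian state noise and initial law, this Bayes filter is the Gaussian sum filter without pruning. Errors caused by pruning or linearization are not covered here.

## 6 Application: stochastic volatility

Return to Example 1. Let $X_t$ be a stationary Gaussian autoregression,

$$X_{t+1}=\mu+\varphi(X_t-\mu)+u_t,\qquad u_t\sim\mathcal N(0,\sigma_u^2).$$

The parameter $\theta=(\mu,\varphi,\sigma_u^2)$ lies in a compact set $\Theta\subset\mathbb R\times(-1,1)\times(0,\infty)$. Let $P_\theta^f$ and $P^g_\theta$ be the laws of the data $(Z_t)_{t=1}^T$ alone, where $Z_t=\log y_t^2$.

**Theorem 4.** *Let $f$ be the $\log\chi^2_1$ density. Fix $\eta\in(0,1)$ and let $T\to\infty$.*

*(i) If $m_T\ge(1+\eta)m_T^*/2$, there are $g_T\in\mathcal G_{m_T}$ with $\sup_{\theta\in\Theta}\mathcal H(P^f_\theta|P^{g_T}_\theta)\to0$.*

*(ii) If $m_T\le(1-\eta)m^*_T/2$, then for every $\theta\in\Theta$,*

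$$\inf_{\theta'\in\Theta}\ \inf_{g\in\mathcal G_{m_T}}d_{TV}(P^f_\theta,P^g_{\theta'})\to1 .$$

There are thus three regimes.

- Below $m_T^*/2$, each mixture model can be distinguished from the true model, even if its parameters are changed.
- Between $m_T^*/2$ and $m_T^*$, a suitable mixture reproduces the likelihood, and the posterior of $\theta$ in the sense of Section 5. No mixture reproduces the joint law of volatility and data.
- Above $m_T^*$, a suitable mixture reproduces both.

Part (ii) concerns the whole law of the data. It does not say that every estimator based on fewer components is inconsistent.

## 7 Conclusion

We have found the leading order and constant of the number of normal components needed for log-gamma noise and for regular normal scale mixtures. This replaces the requirement $m\to\infty$ by sharp thresholds in the sample size.

The results concern scalar noise and are first-order asymptotics. They do not identify the best mixture for a small fixed $m$. Second-order terms and vector-valued noise remain open, and the latter will need a substitute for the zero count.

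## A Proof

### A.1 Proof of lemmas

#### A.1.1 Proof of Lemma 1

We have $d_H^2(f,g')\le6e^{-L}$ and

$$\log(f/g')\le\log_+f+CL+x^2e^{-L}/2 .$$

Write $\mathcal H=\int[f\log(f/g')-f+g']$, and use the inequality

$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2 .$$

Let $E=\{x^2>e^L\}\cup\{f>e^{2L/\delta}\}$. Outside $E$, and wherever $f\le g'$, the integrand is at most $CL(\sqrt f-\sqrt{g'})^2$. The remaining region contributes at most

$$\int_Ef\,(\log_+f+CL+x^2e^{-L}/2).$$

Markov's inequality gives $\int_Ef\le Ce^{-L}$. On $\{f>e^{2L/\delta}\}$ we have $f\log f\le Ce^{-L}f^{1+\delta}$, and elsewhere $\log_+f\le2L/\delta$. The bound follows. ∎

#### A.1.2 Proof of Lemma 2

Put $y=e^{\pi t/(2\psi)}$, which maps $\mathcal R$ onto a half annulus. Extend $I$ by $A/2$ at each end and place $2n-1$ equally spaced points on it, with spacing $\delta=(\Lambda+A)/(2n-2)$. Let $y_j$ be their images, and set

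$$Q(y)=\prod_j(y+y_j),\qquad \Pi(y)=\prod_j\frac{y-y_j}{y+y_j}.$$

Apply $n$-point Gauss quadrature to the measure $\nu/Q$ in the variable $y$, and multiply the weights by $Q$. This gives a positive measure $\nu'$ on $I$ that agrees with $\nu$ on every $q/Q$ with $\deg q\le2n-1$. In particular the masses agree. (If $\nu$ is supported on at most $n$ points, take $\nu'=\nu$.)

Let $q/Q$, with $\deg q\le2n-2$, interpolate $K$ at the $y_j$. Hermite's formula gives

$$K(y)-\frac{q(y)}{Q(y)}=\frac{\Pi(y)}{2\pi i}\oint\frac{K(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-y)},$$

where the contour bounds the half annulus. For $t\in I$ we have $\oint|d\zeta|/|\zeta-y|\le e^{C\Lambda}$.

The function $k(r)=-\log\tanh(\pi r/(4\psi))$ is decreasing, with $\int_0^\infty k=\pi\psi/2$. Comparing sums with integrals gives the following.

- On $I$, $-\log|\Pi|\ge(2/\delta)\int_\delta^{A/2}k$.
- On the horizontal sides of $\mathcal R$, $|\Pi|=1$.
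- On the vertical sides, $-\log|\Pi|\le\delta^{-1}\int_{A/2-\delta}^\infty k$. Here we use $|\zeta-y_j|/|\zeta+y_j|\ge\big||\zeta|-y_j\big|/(|\zeta|+y_j)$.

As $A\to\infty$, we have $\delta\to0$ and $2n\delta/\Lambda\to1$, uniformly over the allowed $n$ and $\Lambda$. So for large $A$,

$$|\Pi(y)/\Pi(\zeta)|\le e^{-2\pi\psi(1-\eta)n/\Lambda}.$$

Integrating $K-q/Q$ against $\nu-\nu'$ finishes the proof. ∎

#### A.1.3 Proof of Lemma 3

By Carathéodory's theorem, the stated number of atoms suffices to match the characteristic function at all $\xi_k=\pi k/(4R)$, $k\in\mathbb Z$, with $|\xi_k|\le3\sqrt{L/\tau}$.

Wrap both mixtures around a circle of length $8R$. Their $L^1$ distance on the circle is at most

$$2\sum_{|\xi_k|>3\sqrt{L/\tau}}e^{-\tau\xi_k^2/2}\le C(1+R/\sqrt\tau)e^{-4L}.$$

Each mixture has mass at most $2e^{-9L/2}$ outside $[-4R,4R]$, so a bound of the same form holds on the line. ∎

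#### A.1.4 Proof of Lemma 4

The argument is the classical $1/e$ criterion for delay equations. The case $v=0$ is immediate, so fix $v\neq0$. Termwise differentiation gives

$$u_x(x,v)=\lambda e^{-x-v/2}u(x+v,v). \tag{5}$$

Let $M(r)=\sup_{\operatorname{Re}x\ge r}|u_x/u|$. The function $u$ is entire and $2\pi i$-periodic in $x$, and tends to one as $\operatorname{Re}x\to\infty$. Hence $M(r)\to0$ as $r\to\infty$. As $r$ decreases, $M$ is continuous until a zero of $u$ is approached, where it tends to infinity.

While $M(r)$ is finite, (5) gives $M(r)\le\lambda e^{-r}e^{|v|M(r)}$. If $\lambda|v|e^{-r}<1/e$, this excludes $|v|M(r)=1$. So $|v|M(r)<1$ throughout that range, there is no zero, and $M(r)\le e\lambda e^{-r}$. Integrating from $+\infty$ defines $\log u$ and gives its bound.

For real arguments $u>0$, so $u$ is increasing by (5). Then (5) gives $u_x/u\ge\lambda e^{-x-v/2}$, and integration gives the last claim. ∎

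#### A.1.5 Proof of Lemma 5

We use Sturm's theorem in the following form. If a smooth solution of (3) on a piecewise smoothly moving interval does not vanish at the endpoints, its number of zeros does not increase as $v$ decreases. This follows from Angenent (1988) after mapping the interval affinely to $[0,1]$.

(a) Let $U=P-G$. The hypotheses, and any given finite collection of dips, survive small changes of the poles and the addition of a small positive constant to $U$. By Sard's theorem we may therefore assume the following: the $v_i$ are distinct, and each $U(\cdot,v_i)$ has only simple zeros, none at $\mu_i$.

There is no zero at $v=v_*$. Just below a level $v_i$ we can write

$$U(x,v_i-t)=S(x,t)-w_i\phi_t(x-\mu_i),$$

with $S$ smooth up to $t=0$. Take a small neighbourhood of $\mu_i$ on which $S\ne0$. Outside it, the last term tends to zero in $C^1$, so the number of zeros there is unchanged for small $t$.

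Inside it there is no zero if $S<0$. If $S>0$, then $\log S-\log(w_i\phi_t)$ is strictly convex for small $t$, so there are at most two zeros. A pole outside the domain adds none.

Hence $U(\cdot,0)$ has at most $2m$ zeros. It is positive at both ends, so it has at most $m$ dips.

(b) Approximate $P$ by a finite mixture, and perturb as in (a) while preserving symmetry. We may also assume that all $\mu_i\ne0$. The added constant makes $U$ positive on the sides and top of a large rectangle.

At each level let $n$ be half the number of zeros. A pair of negative poles $\pm\mu_i$ raises $n$ by at most two. By the same local argument, a positive pole at $x=0$ raises $n$ by at most one, and only if $U(0,v)<0$. In that case $n$ is odd, because $U$ is even.

By induction, $n$ never exceeds twice the number of pairs already met. So there are at most $2m$ dips on $\mathbb R$. By symmetry, $m+1$ dips on $(0,\infty)$ would give at least $2m+1$ on $\mathbb R$. ∎

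#### A.1.6 Proof of Lemma 6

The first two claims follow from differentiation under the integral and from the gamma integral. They give the bound at $v=0$.

For $v>0$, choose $\vartheta\in(0,\pi/2)$ such that

$$\omega=\frac{z^2}{2v}\frac{\sin\vartheta}{\cos^2\vartheta},$$

and put $q=\omega\cos\vartheta/z$. Move the contour to the segment $[0,iq]$ followed by the ray $iq+[0,\infty)$.

At $\xi=r+iq$ the logarithm of the modulus of the integrand is

$$\Psi(r)=-\frac{\pi\omega}2+\omega\arctan\frac rq-rz-\frac v2(r^2-q^2).$$

Its derivative $\Psi'(r)=\omega q/(r^2+q^2)-z-rv$ is decreasing and vanishes at $r=q\tan(\vartheta/2)$. Substitution gives

$$\max\Psi=-\frac{\pi\omega}2+\frac{\omega\vartheta}2-\frac{z^2}{4v}(\sec\vartheta-1).$$

On the vertical segment the modulus is at most $e^{\Psi(0)}$. Also $q\le\omega/z$, and $\Psi'\le-z/2$ for $r\ge\omega/z$. So the integral has modulus at most $(2\omega+2)z^{-1}e^{\max\Psi}$.

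Finally, $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi\omega}$ and $z^2/(2v)\ge\ell$. ∎

### A.2 Proof of propositions

#### A.2.1 Proof of Proposition 1

Translate $f_\alpha$ so that it equals $ce^{-\alpha s}F(s)$, where

$$F(s)=u(s,0)=\exp(-\lambda e^{-s}),\qquad c=\lambda^\alpha/\Gamma(\alpha)\preceq1 .$$

Let $\vartheta$ attain the minimum in (4), and put $\psi=\vartheta/2<\pi/4$. Set

$$S=\log(3\log L),\qquad x_0=\tfrac13,\qquad x_1=(2-\eta)L/\alpha .$$

Thus $\lambda e^S=3L$.

**Step 1: the curve.** Fix $\psi'\in(\psi,\pi/4)$ and consider $|\arg x|<\psi'$, $L^{-1}<|x|<L^2$. With $v=x^2/(2L\zeta)$, the equation $B=u$ holds if

$$\zeta=1+\frac{\frac12\log v+\log u(x,v)}L .$$

For $\zeta$ in a small fixed disc around $1$, we have $\operatorname{Re}v>0$ and $\lambda|v|e^{-\operatorname{Re}x}=O(1/\log L)$. By Lemma 4 the right side is $1+O(1/\log L)$, uniformly.

Rouché's theorem gives a unique root $\zeta(x)=1+O(1/\log L)$ in the disc. It is holomorphic in $x$ and real for real $x$. Cauchy's estimate gives $x\zeta'(x)=o(1)$ on $[x_0,x_1]$, so

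$$V(x)=\frac{x^2}{2L\zeta(x)}$$

is increasing there. Put $v_0=V(x_0)\sim1/(18L)$ and $v_1=V(x_1)$.

**Step 2: a positive representation.** If $W$ solves (3), then

$$\partial_v[W\phi_v(s-x)]=\tfrac12\partial_x[W\partial_x\phi_v(s-x)-W_x\phi_v(s-x)]. \tag{6}$$

We also use $\int_0^\infty|\phi_v'(d)|\,dv\le1$ for every real $d$.

First integrate (6), with $W=u$, over $x>-S$ and $0<v<v_0$. Lemma 4 applies, since $\lambda e^Sv_0\to1/6$. It gives $u,u_x\preceq e^{-3L}$ on $x=-S$. Hence, for $s>-S$,

$$F(s)=\int_{-S}^\infty u(x,v_0)\phi_{v_0}(s-x)\,dx+O(e^{-2L}). \tag{7}$$

Next, for $v_0\le v\le v_1$, define

$$W(x,v)=\begin{cases}0,&x<0,\\ B(x,v),&0\le x\le V^{-1}(v),\\ u(x,v),&x>V^{-1}(v),\end{cases}\qquad M_v(s)=\int W(x,v)\phi_v(s-x)\,dx .$$

Integrate (6) over the last two regions. Since $W$ is continuous across the curve, only the jump of $W_x$ contributes there. On $x=0$ we have $B_x=0$ and $B\preceq e^{-L}$. Therefore

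$$M_{v_0}(s)=\int_{x_0}^{x_1}\phi_{V(x)}(s-x)\,\nu(dx)+M_{v_1}(s)+O(e^{-L+o(L)}), \tag{8}$$

where

$$\nu(dx)=\tfrac12(B_x-u_x)\,V'(x)\,dx=\tfrac12u\Big(\frac xV-\frac{u_x}u\Big)V'(x)\,dx$$

is evaluated on the curve. This measure is positive, because $x/V=2L\zeta/x$ while $u_x/u\le e\lambda e^{-x}\le\lambda/x$. Its mass is at most $x_1\log(v_1/v_0)\preceq1$.

We also have $B\le u$ for $v=v_0$ and $0\le x\le x_0$. For $x\le x_0/2$ this holds because $B\preceq e^{-3L/4}$ and $u\ge e^{-e\lambda}$. On $[x_0/2,x_0]$, the function $\log(B/u)$ has derivative $x/v_0-O(\lambda)>0$ and vanishes at $x_0$.

It follows that

$$F_1(s)=\int_{-S}^{x_0}(u-W)(x,v_0)\,\phi_{v_0}(s-x)\,dx+\int_{x_0}^{x_1}\phi_{V(x)}(s-x)\,\nu(dx)$$

is a positive mixture of normal densities.

To bound $M_{v_1}$, use $W(x,v_1)\le\min\{1,e^{(x^2-x_1^2)/(2v_1)}\}$ for $x\ge0$. This gives $M_{v_1}(s)\preceq\exp\{-(x_1-s_+)_+^2/(2v_1)\}$. By (7) and (8), uniformly for $s\ge-S$,

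$$|F(s)-F_1(s)|\preceq e^{-L(1-s_+/x_1)_+^2}. \tag{9}$$

**Step 3: quadrature.** Put $x_2=x_0$ if $\sigma=0$, and $x_2=\sqrt L$ if $\sigma>0$. Apply Lemma 2 to the restriction of $\nu$ to $[x_2,x_1]$, in the variable $\log x$, with

$$\Lambda=\log\frac{x_1}{x_2}\sim c_\sigma\log L,\qquad n=\Big\lceil\frac{\kappa_pL\Lambda}{2\pi(1-\eta)}\Big\rceil .$$

The integrand is $(2\pi V)^{-1/2}\exp\{-L\zeta(s/x-1)^2\}$. On $\mathcal R$ we have $s/x=re^{iy}$ with $r$ real and $|y|\le\psi$. There

$$\operatorname{Re}(re^{iy}-1)^2=r^2\cos2y-2r\cos y+1\ge\tfrac12(1-\sec\vartheta).$$

The factor $\zeta$ changes this quadratic by $o(1)(1+r^2)$, and hence changes its minimum by $o(1)$.

Let $F_2$ be the mixture after quadrature. By (4), uniformly in real $s$,

$$|F_1(s)-F_2(s)|\preceq\exp\{\tfrac L2(\sec\vartheta-1-\kappa_p\vartheta)\}=e^{-pL}. \tag{10}$$

For $s\le0$ every component on the curve is $\preceq e^{-L}$. So there we have the stronger bound $|F_1-F_2|\preceq e^{-L}$.

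**Step 4: the error.** The function $g_0(s)=ce^{-\alpha s}F_2(s)$ is a positive mixture, since

$$e^{-\alpha s}\phi_v(s-x)=e^{-\alpha x+\alpha^2v/2}\phi_v(s-x+\alpha v).$$

We compare it with the target on three ranges.

On $[-S,0]$ we have $|F-F_2|\preceq e^{-L}$, so the $L^1$ error is $\preceq e^{-L}$.

For $s=-S-d$ with $d>0$, each component of $F_2$ satisfies

$$\phi_v(s-x)=\phi_v(-S-x)\,e^{-(x+S)d/v-d^2/(2v)}.$$

On the curve, $x/v=2L\zeta/x\ge\alpha(1+\eta/3)$ for large $L$. The other components have $v=v_0$ and $x\ge-S$. Thus

$$F_2(s)\le CF_2(-S)e^{-\alpha(1+\eta/3)d},\qquad F_2(-S)\preceq e^{-L}.$$

Both $g_0$ and the target therefore have mass $\preceq e^{-L}$ on $(-\infty,-S)$.

For $s>0$ we have $F(s)\ge e^{-\lambda}=e^{-o(L)}$. With $t=s/x_1$,

$$\alpha s+L(1-t)_+^2=L[(2-\eta)t+(1-t)_+^2]\ge(1-\eta)L .$$

If $p=1$, integrate $ce^{-\alpha s}|F-F_2|$. If $p=1/2$, integrate $ce^{-\alpha s}(F-F_2)^2/F$, which bounds the Hellinger integrand. By (9) and (10), either integral is $\preceq e^{-(1-\eta)L}$.

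Altogether $D(f_\alpha,g_0)\preceq e^{-(1-\eta)L}$. In particular the mass of $g_0$ tends to one.

**Step 5: the continuous part.** Convolve with $\phi_\sigma$ and apply Lemma 3 to the part of the mixture that is still continuous.

- If $\sigma=0$, take $R=S+1$ and $\tau=v_0$. This uses $O(L\log\log L)$ components.
- If $\sigma>0$, take $R=(2+\sigma)\sqrt L$ and $\tau=\sigma$. This uses $O(L)$ components.

The added $L^1$ error is $\preceq e^{-4L}$. All variances are at least $\sigma+v_0$, so after normalization the result has the form $g*\phi_\sigma$. It has $n+o(L\log L)$ components, which proves the claim. ∎

#### A.2.2 Proof of Proposition 2

Put $a_+=a$, $a_-=b'$, $\beta_+=-a/2$ and $\beta_-=\frac12\min(b,\frac12)$. Call the half-line $\pm t>0$ active if $a_\pm<\infty$. On an active half-line,

$$\log w(t)=\beta_\pm t-a_\pm|t|/2+o(|t|). \tag{11}$$

Let $\|h\|_f^2=\int h^2/f$, so that $d_H(f,f+h)\le\|h\|_f$ whenever $f+h\ge0$. Since $\phi_{v'}\ge\sqrt{v/v'}\,\phi_v$ for $v'\ge v$,

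$$f\ge\bar w(t)\phi_{e^t},\qquad \bar w(t)=\int_t^\infty w(t')e^{(t-t')/2}dt' .$$

Restrict this integral to $[t,t+1]$. For $t\to-\infty$, we may instead restrict it to a fixed interval of positive mass. The better of these bounds gives $\bar w(t)\ge e^{2\beta_\pm t+o(|t|)}$ on active half-lines. Hence

$$\|\phi_{e^t}\|_f\le e^{-\beta_\pm t+o(|t|)}. \tag{12}$$

Fix a small $\eta$ and $\psi\in(\pi/4,\pi/2)$. Use blocks of length $\Lambda=\sqrt L$, rounding the ranges below to whole blocks. If a block contains $t$, then on its rectangle

$$\sup_{t'\in\mathcal R}|\phi_{e^{t'}}(x)|\preceq\phi_{e^{t+2\Lambda}}(x),$$

uniformly in $x$ and $t$.

On an active half-line, apply Lemma 2 to each block in $\eta L\le|t|\le L/a_\pm$, with

$$n=\Big\lceil\frac{\Lambda\,((1+\eta)L-a_\pm|t|)}{4\pi\psi(1-\eta)}\Big\rceil .$$

Discard $|t|>L/a_\pm$. By (11), (12) and Minkowski's inequality, the total change has $\|\cdot\|_f\preceq e^{-L/2}$.

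On $|t|\le\eta L$, use $\lceil\Lambda L/(2\pi\psi(1-\eta))\rceil$ atoms per block. This takes $O(\eta L^2)$ atoms and gives $L^1$ error $\preceq e^{-L}$. On an inactive half-line discard $|t|>\eta L$, which has mass at most $e^{-L}$ for large $L$.

After normalization, $d_H^2\preceq e^{-L}$. The number of atoms is at most

$$\Big[\frac1{8\pi\psi}\Big(\frac1{a_+}+\frac1{a_-}\Big)+O(\eta)\Big]L^2 .$$

Let $\eta\to0$ and $\psi\to\pi/2$. ∎

### A.3 Proof of theorems

#### A.3.1 Proof of Theorem 1

We have $\gamma_D=2\pi/\kappa_p$, so Proposition 1 and Lemma 1 give the upper bounds. By (2), it remains to prove the lower bound for $d_H^2$ and $d_{TV}$.

Let $f=f_\alpha*\phi_\sigma$, and let $g\in\mathcal G_m$ satisfy $D(f,g)\le e^{-L}$. Then

$$\|f-g\|_1\le2e^{-pL},\qquad d_H^2(f,g)\le2e^{-L}.$$

We may assume $m\le L\log L$, since otherwise the bound already holds. Fix $0<\kappa<\kappa_p$ and put $\eta=(1-\kappa/\kappa_p)/6$. By (4),

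$$\tfrac12(\kappa\vartheta+1-\sec\vartheta)\le p-3\eta\qquad(0<\vartheta<\pi/2). \tag{13}$$

**Step 1: a point where $g$ is small.** Put $R=2\log L+2\sqrt{\sigma L}$. For large $L$ the interval $[-R-1,-R]$ has $f$-mass at most $e^{-L}$. By the Hellinger bound its $g$-mass is at most $6e^{-L}$. So it contains a point $y$ with $g(y)\le6e^{-L}$.

We use the coordinate $z=x-y$, and measure the means $\mu_i$ in it. Put $\rho_i=\mu_i/\sqrt{v_i}$. Choose

$$z_0\in R+2+[0,1],\qquad z_1\in \frac L{\log L}+[0,1],\qquad \rho\in\sqrt{2(1-\eta)L}+[0,1]$$

so that $|z_j-\mu_i|\ge1/(3m)$ and $|\rho-\rho_i|\ge1/(3m)$ for all $i,j$. This is possible because each excluded set has length at most $2/3$.

Put $\ell=\rho^2/2\sim(1-\eta)L$ and

$$\mathcal D=\{z_0\le z\le z_1,\ 0\le v\le z^2/\rho^2\}.$$

Its boundary contains no pole, and $\log(z_1/z_0)\sim c_\sigma\log L$.

**Step 2: the flow of $g$ on the boundary.** Since $\phi_t(d)\le1/|d|$, we have $G\le3m$ on the sides $z=z_0$ and $z=z_1$.

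On the parabola $z=\rho\sqrt v$, let $v<v_i$ and $t=1-v/v_i$. Completing the square gives

$$\phi_{v_i-v}(z-\mu_i)=\sqrt{2\pi}\,e^{\ell}\,\phi_{v_i}(\mu_i)\,\phi_t\big(\rho-\rho_i\sqrt{1-t}\big).$$

If $t\ge1/(12m\rho)$, the last factor is at most $\sqrt{12m\rho}$. Otherwise

$$|\rho-\rho_i\sqrt{1-t}|\ge\sqrt{1-t}\,|\rho-\rho_i|-\rho t\ge\frac1{12m},$$

and the last factor is at most $12m$. Now $\sum_iw_i\phi_{v_i}(\mu_i)=g(y)$. So on the parabola

$$G\preceq e^{\ell}g(y)\preceq e^{-\eta L}. \tag{14}$$

**Step 3: the flow of $f$.** For $v<\sigma$ let $P_0=f_\alpha*\phi_{\sigma-v}$. For $v\ge\sigma$ let

$$P_0=\frac1{\Gamma(\alpha)}\sum_{k\ge0}\frac{(-1)^k}{k!}e^{-(\alpha+k)x-(\alpha+k)^2(v-\sigma)/2}.$$

Both expressions solve (3) and are smooth up to $v=\sigma$, where they equal $f_\alpha$. They therefore form one smooth solution, which equals $f$ at $v=0$.

On $\mathcal D$ we have $1\le x=o(L)$ and $v=o(L)$. The series then alternates with decreasing terms, and is at least $1-1/e$ times its first term. For $v<\sigma$ we have $P_0\ge c'e^{-\alpha x}$ with a constant $c'>0$. So

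$$P_0\ge e^{-o(L)}\quad\text{on }\mathcal D. \tag{15}$$

**Step 4: the comparison function.** Put $\xi_0=-2\ell/z_0$ and $\xi_1=2\ell/z_1$, and define

$$E_j(z,v)=L^2\exp\{\xi_j(z-z_j)+\ell-\xi_j^2v/2\},\qquad j=0,1.$$

These are positive solutions of (3), and $E_j\ge L^2$ on the side $z=z_j$ of $\mathcal D$. With $\omega=\kappa\ell$, set

$$P=P_0+E_0+E_1+e^{-(p-2\eta)\ell}\,\Omega_\omega .$$

By Lemma 6 and (13), the last term has modulus $\preceq e^{-\eta\ell}$ on $\mathcal D$. Together with (14), (15) and $3m<L^2$, this gives $P>G$ on the parabola and on both sides.

By continuity, $P>G$ also on a horizontal cross-section just below the top corner of $\mathcal D$. Lemma 5(a), with $l(v)=\max(z_0,\rho\sqrt v)$ and $r(v)=z_1$, shows that $P(\cdot,0)-g$ has at most $m$ dips on $[z_0,z_1]$.

**Step 5: counting dips.** For $2z_0\le z\le\eta z_1/2$,

$$P(\cdot,0)-g=f-g+e^{-(p-2\eta)\ell}\,\frac{\cos(\omega\log z)}z+O(L^2e^{-(1-\eta)\ell}).$$

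Each complete interval on which the cosine is at least $1/2$, or at most $-1/2$, has length at least $1/\omega$. It therefore contains a point where $|f-g|\le2\omega e^{-pL}$. At that point the cosine term exceeds the other terms by an exponentially large factor, and so determines the sign. Hence

$$m\ge\frac\omega{2\pi}\log\frac{\eta z_1}{4z_0}-2=(1+o(1))\frac{c_\sigma\kappa(1-\eta)}{2\pi}L\log L .$$

Let $\kappa\uparrow\kappa_p$, so that $\eta\downarrow0$. ∎

#### A.3.2 Proof of Theorem 2

Since $a>1$, $f$ has finite variance. Since $b>0$, Minkowski's inequality gives $f\in L^{1+\delta}$ for small $\delta$. So Proposition 2 and Lemma 1 give the upper bounds.

For the lower bound, assume $\Xi>0$ and $d_H^2(f,g)\le e^{-L}$ with $g\in\mathcal G_m$. We keep the notation of A.2.2.

Let $F$ and $\tilde F$ be the densities of $y=\log x^2$ under $f$ and $g$. Then $d_H^2(F,\tilde F)\le e^{-L}$ and

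$$F=w*\chi,\qquad \chi(s)=(2\pi)^{-1/2}\exp(s/2-e^s/2).$$

We have $\chi(s)\le\min(1,e^{s/2})$, and $\chi$ decays faster than any exponential as $s\to+\infty$. It follows that on active half-lines

$$F(y)\le e^{2\beta_\pm y+o(|y|)}. \tag{16}$$

**Step 1: a perturbation of $w$.** Fix a small $\eta$. Let $\Phi(t)=\beta_\pm t$ on active half-lines. If only one is active, extend $\Phi$ linearly. All slopes of $\Phi$ are finite and at most $1/4$. Put

$$A(y)=e^{\Phi(y)-(1-\eta)L/2}.$$

On each active half-line, pack $\eta L\le|t|\le(1-3\eta)L/a_\pm$ with disjoint intervals $I_j$ of length $L^{3/4}$. Let $t_j$ be their midpoints, and let $a_j,\beta_j$ be the constants of their half-lines. Define

$$\omega_j=\frac{(1-2\eta)L-a_j|t_j|}\pi\ge\frac{\eta L}\pi,\qquad J_j=1_{I_j}*\phi_1,$$

$$r_j(t)=J_j(t)\,e^{\beta_jt-(1-\eta)L/2+\pi\omega_j/2}\cos(\omega_jt).$$

Within distance $L^{2/3}$ of $I_j$, (11) gives $|r_j|\preceq e^{-\eta L/2}w$. Outside that set, $r_j$ has $L^1$ norm at most $e^{-L^{4/3}/3}$. Let $r$ be the sum of the $r_j$, each restricted to its own set. Then $w+r\ge0$ for large $L$.

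At $x=e^{y/2}$, the function $F+r*\chi-\tilde F$ equals

$$x\Big(\int\phi_{e^t}(x)(w+r)(t)\,dt-\frac{g(x)+g(-x)}2\Big).$$

By Lemma 5(b) it has at most $m$ dips.

**Step 2: the effect of the perturbation.** Let $y$ lie in one of the intervals, at distance at least $\sqrt L$ from its ends. In $(r_j*\chi)(y)$, write the cosine as $\operatorname{Re}e^{i\omega_jt}$. Move the contour to $\operatorname{Im}t=\psi$, where $\psi=\pi/2-1/L$. For real $s$ and $t$,

$$|e^{i\omega_j(t+i\psi)}|\le Ce^{-\pi\omega_j/2},\qquad|\chi(s-i\psi)|\le e^{s/2-e^s/(4L)},$$

$$|J_j(t+i\psi)-1_{I_j}(t)|\le Ce^{-\operatorname{dist}(t,\partial I_j)^2/2}.$$

Now replace $J_j$ by the constant $1_{I_j}(y)$, and put $s=y-t$. The integrand of the resulting error is at most

$$CA(y)\,e^{\max(-s/4,\,Cs)}\,e^{s/2-e^s/(4L)},$$

with a further factor $e^{-L/16}$ when $|s|\le\sqrt L/2$. For $I_j$ on the same half-line as $y$, this follows directly from the three bounds. For $I_j$ on the other half-line, also use

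$$|J_j(t+i\psi)|e^{\beta_jt}\le Ce^{\Phi(t)-\operatorname{dist}(t,I_j)^2/4}.$$

After integration and summation over $j$, the total error is at most $L^Ce^{-\sqrt L/8}A(y)$.

Only the interval containing $y$ has a main term. It is evaluated by

$$\int e^{-\zeta s}\chi(s)\,ds=2^{-\zeta}\Gamma(\tfrac12-\zeta)/\sqrt\pi,\qquad \zeta=\beta_j+i\omega_j.$$

By Stirling's formula,

$$(r*\chi)(y)=M_jA(y)\,[\cos(\omega_jy+\delta_j)+o(1)], \tag{17}$$

where $M_j$ is of order $\omega_j^{-\beta_j}$ and $\delta_j$ is a constant phase. The truncation in Step 1 is absorbed in the $o(1)$.

**Step 3: counting dips.** Every interval of length $1/L$ contains a point where $(\sqrt F-\sqrt{\tilde F})^2\le Le^{-L}$. At such a point,

$$|F-\tilde F|\le2\sqrt{LF}\,e^{-L/2}+Le^{-L}.$$

On the intervals $I_j$ this is $\preceq e^{-\eta L/2}A(y)$. Here we use (16), and the inequality $|\beta_\pm|\le a_\pm/2$, which gives $\Phi(y)\ge-L/2$.

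So each complete period in (17) produces a dip. Therefore

$$m\ge\sum_j\Big(\frac{\omega_j(L^{3/4}-2\sqrt L)}{2\pi}-2\Big)=(\Xi-O(\eta)-o(1))L^2 .$$

Let $\eta\to0$. ∎

#### A.3.3 Proof of Theorem 3

The map from $(X_t,Z_t)_{t\le T}$ to $(X_t,\varepsilon_t)_{t\le T}$ is one-to-one, and the states have the same law in both models. So the distances between $Q^f_\theta$ and $Q_\theta^g$ equal those between $f^{\otimes T}$ and $g^{\otimes T}$. Choose $\delta>0$ small relative to $\eta$.

In case (i), apply Theorem 1 or 2 with $L=(1+\delta)\log T$. This gives $g_T$ with $T\mathcal H(f|g_T)\le T^{-\delta}$.

In case (ii), the same theorems give $d_H^2(f,g)>T^{-1+\delta}$ for all $g\in\mathcal G_{m_T}$ and large $T$. The Hellinger affinity of the product laws is $(1-d_H^2/2)^T$, which tends to zero. It bounds $1-d_{TV}$ from above. ∎

#### A.3.4 Proof of Theorem 4

(i) Put $\sigma=\min_\Theta\sigma_u^2/(1+|\varphi|)^2>0$. The spectral density of the autoregression shows that the covariance matrix of $(X_t)_{t\le T}$ is at least $\sigma I$. So this vector is distributed as the sum of a Gaussian vector and an independent $\mathcal N(0,\sigma I)$ vector. The data processing inequality gives

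$$\mathcal H(P^f_\theta|P^g_\theta)\le T\,\mathcal H(f*\phi_\sigma|g*\phi_\sigma).$$

Apply Proposition 1, with its $\eta$ sufficiently small, and then Lemma 1. The component added by Lemma 1 has variance above $\sigma$, so the approximant still has the form $g_T*\phi_\sigma$. For some $\delta>0$ we obtain $g_T\in\mathcal G_{m_T}$ for which the right side is at most $T^{-\delta}$.

(ii) Let $h$ and $h'$ be the densities of a single $Z_t$ under $P^f_\theta$ and $P^g_{\theta'}$. Then $h$ is a translate of $f*\phi_{\operatorname{Var}X_t}$, while $h'\in\mathcal G_{m_T}$. By Theorem 1 there is $\delta>0$ such that, for large $T$ and all $g$ and $\theta'$,

$$\Delta:=\int\frac{(h'-h)^2}{h'+h}\ge d_H^2(h,h')\ge T^{-1+\delta}.$$

Put $q=(h'-h)/(h'+h)$. The means of $q(Z_t)$ under the two models differ by $\Delta$, and both variances are at most $\Delta$.

Gebelein's (1941) inequality says that square-integrable functions of two jointly normal variables have absolute correlation at most that of the variables themselves. Conditioning on the states, we obtain

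$$|\operatorname{Cov}(q(Z_s),q(Z_t))|\le\bar\varphi^{|t-s|}\Delta$$

in both models, where $\bar\varphi=\max_\Theta|\varphi|<1$.

Thus $T^{-1}\sum_tq(Z_t)$ has variance at most $C\Delta/T$ in both models. Compare it with the midpoint of its two means. By Chebyshev's inequality, both error probabilities of this test are at most $C/(T\Delta)\le CT^{-\delta}$. Hence the total variation distance tends to one, uniformly in $g$ and $\theta'$. ∎
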